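# Broyden Updates with Positive Parameter Can Fail on Smooth Convex Functions under Armijo and Potra–Shi Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Wolfe steps, the quasi-Newton methods of the Broyden family with parameter $0\le\phi<1$ minimize every smooth convex function with bounded level sets. We ask whether this survives when the Wolfe search is replaced by the gradient-saving line search of Potra and Shi. It does not. For every $\phi>0$, and for their search with any fixed subdivision ratio, we construct a strictly convex $C^\infty$ function of two variables, with bounded level sets, on which the iterates converge to a nonstationary point from an open set of initial points and matrices. The same holds for Armijo backtracking. The BFGS value $\phi=0$ is not covered by the construction. For $0\le\phi<1$ and bounded level sets, we prove that the Potra–Shi search does give convergence on real analytic convex functions, and on all convex $C^2$ functions once a test on function values is added to one of its exits.

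**Key Words.** Unconstrained optimization, line search algorithms, Broyden family, global convergence, counterexamples.

## 1. Introduction

We consider the problem

$$\min f(x),\qquad x\in R^n,\tag{1}$$

where $f$ is convex, twice continuously differentiable, and has bounded level sets. With $g_k=\nabla f(x_k)$, the methods of the Broyden family have the following form.

**Algorithm A1.**

Step 1. Choose $x_1$ and a symmetric positive-definite matrix $B_1$.

Step 2. For $k=1,2,\ldots$, stop if $g_k=0$, and otherwise perform Steps 2a–2c.

Step 2a. Set $s_k=-B_k^{-1}g_k$, and find $\alpha_k>0$ by a line search.

Step 2b. Set $\delta_k=\alpha_ks_k$, $x_{k+1}=x_k+\delta_k$, and $\gamma_k=g_{k+1}-g_k$.

Step 2c. With $\phi_k\ge0$ and $v_k=\gamma_k/(\gamma_k^T\delta_k)-B_k\delta_k/(\delta_k^TB_k\delta_k)$, set

$$B_{k+1}=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}+\phi_k(\delta_k^TB_k\delta_k)v_kv_k^T.\tag{2}$$

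The value $\phi_k=0$ gives the BFGS method, and $\phi_k=1$ gives the DFP method. The update preserves positive definiteness when $\gamma_k^T\delta_k>0$, which is automatic if $f$ is strictly convex.

Write $f(\alpha)$ for $f(x_k+\alpha s_k)$. The Wolfe conditions are

$$f(\alpha)\le f(0)+\rho\alpha f'(0),\tag{3}$$

$$f'(\alpha)\ge\sigma f'(0),\tag{4}$$

where $0<\rho<1/2$ and $\rho<\sigma<1$. Powell (Ref. 1) proved that they imply $f(x_k)\to\min f$ for BFGS. Byrd, Nocedal, and Yuan (Ref. 2) extended this to every parameter in $[0,1)$. Neither result needs uniform convexity. Rates for BFGS in this setting have recently been obtained by Ding *et al.* (Ref. 3).

Each test of (4) costs a derivative, and several line searches avoid it. Examples are Armijo backtracking (Ref. 4) and the rule of Gill *et al.* (Ref. 5). Byrd and Nocedal (Ref. 6) proved that BFGS with backtracking converges on uniformly convex functions. Potra and Shi (Ref. 7) designed a search that uses at most two gradients. Its new feature is an acceptance test based on a second divided difference. They recover the standard theorems on descent methods, and conclude that no convergence property of (3)–(4) is lost. However, their theorem on the Broyden family (Ref. 7, Theorem 3.3) assumes uniform convexity. It is natural to ask whether this assumption can be dropped, as it can for Wolfe steps.

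We show that it cannot be dropped for any $\phi\in(0,1)$. More generally, fix $\phi>0$, and take either Armijo backtracking or the Potra–Shi search with a fixed subdivision ratio, with arbitrary admissible parameters. Theorem 3.1 gives a strictly convex $f\in C^\infty(R^2)$ with bounded level sets on which Algorithm A1 converges to a nonstationary point. The failure persists under all small changes of $x_1$, of $B_1=I$, and of the parameters $\phi_k$.

Section 4 locates the cause. For $\sup\phi_k<1$, the Potra–Shi search gives $f(x_k)\to\min f$ whenever the function in (1) is real analytic, so the regularity of the example cannot be raised from $C^\infty$ to analytic for these methods. Moreover, a single exit of the search is responsible, and it can be repaired without further gradients.

The counterexamples for BFGS of Dai (Ref. 8), Mascarenhas (Ref. 9), and Diao (Ref. 10) are nonconvex, and Xie (Ref. 11) treats nonsmooth functions. The closest result is that of Liu *et al.* (Ref. 12). They construct a uniformly convex $C^2$ function, initial data, and a sequence of strong Wolfe steplengths for which DFP fails. Such an example is impossible for $\phi<1$, by Ref. 2. Our result does not contain theirs, since half of our steps violate (4). To our knowledge, it is the first failure of a method with $0<\phi<1$, under a standard line search, on a smooth convex function with bounded level sets.

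The mechanism can be read from (2). Since $B_k\delta_k=-\alpha_kg_k$, we have

$$B_{k+1}=B_k+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}+\frac{\phi_k\hat g_k\hat g_k^T-g_kg_k^T}{|g_k^Ts_k|},\qquad \hat g_k=g_k-\frac{g_k^T\delta_k}{\gamma_k^T\delta_k}\gamma_k.\tag{5}$$

Under (3)–(4), $\hat g_k-g_k\to0$. For $\phi_k<1$, the last term then lowers the trace, which is the self-correction exploited in Ref. 2. Without (4), $\hat g_k$ can be much longer than $g_k$, and the same term raises the trace. In our example, a step through an almost flat strip inflates $B_k$, and the next step crosses a bend into the next strip.

Orbits that repeat after rescaling appear in Refs. 8–9, and Mascarenhas (Ref. 13) obtained convergence to a nonstationary point for Newton's method. The main work here is to realize such an orbit on a smooth convex function, with the steplengths that the search actually returns, and to make it attracting.

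## 2. Algorithms and Basic Properties

For $0\le a<b$, put

$$q(a,b)=\frac{f(b)-f(a)}{(b-a)f'(0)}.$$

This is the mean of $f'(\alpha)/f'(0)$ over $[a,b]$, and (3) reads $q(0,\alpha)\ge\rho$. In this notation, the search of Ref. 7 is as follows. Besides $\rho$ and $\sigma$, it has parameters $J\in[2,9]$, $0<\tau_1<\tau_2\le1/2$, and $\tau_3>2$.

**Algorithm A2** (Potra and Shi).

Step 1. If $q(0,1)<\rho$, go to Step 3 with $[a,b]=[0,1]$. Otherwise, accept $1$ if $\sigma>1/2$ and $q(0,1)\le\sigma$, or if $\sigma\le1/2$ and $f'(1)\ge\sigma f'(0)$. Failing this, set $[a,b]=[1,J]$.

Step 2. If $q(a,b)<\rho$, go to Step 3. If $\rho\le q(a,b)\le\sigma$, accept $b$. Otherwise, replace $[a,b]$ by $[b,Jb]$ and repeat Step 2.

Step 3. Repeat Steps 3a–3e until a steplength is accepted.

Step 3a. Choose $c\in[a+\tau_1(b-a),\,a+\tau_2(b-a)]$.

Step 3b. If $\rho\le q(a,c)\le\sigma$, accept $c$.

Step 3c. Evaluate the second divided difference test

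$$\tau_3\,|q(a,c)-q(c,b)|\le\sigma-\rho.\tag{6}$$

Step 3d. If $q(a,c)>\sigma$, accept $c$ when (6) holds, and otherwise set $a=c$ and return to Step 3a.

Step 3e. If $q(a,c)<\rho$, accept $a$ when (6) holds and $a>0$, and otherwise set $b=c$.

The search terminates for every $C^2$ function that is bounded below (Ref. 7, Lemmas 2.3 and 2.5). We say that it has the *fixed ratio* $\tau\in[\tau_1,\tau_2]$ if Step 3a always takes

$$c=a+\tau(b-a).\tag{7}$$

**Algorithm A3** (Armijo backtracking). Given $\rho\in(0,1/2)$ and $\tau\in(0,1)$, accept the first of $1,\tau,\tau^2,\ldots$ that satisfies (3).

With either search, Algorithm A1 is invariant under affine changes of variables and under multiplication of $f$ by a positive number, provided $B_k$ is transformed like a Hessian.

**Lemma 2.1.** Let $f$ be convex, and let $M=\max\{J,1/\tau_1\}$. Algorithm A2 has the following properties.

(i) Step 3d never accepts a steplength.

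(ii) The accepted steplength satisfies (3), and it satisfies (4) unless it is accepted at Step 3e.

(iii) In all cases, $f'(M\alpha_k)\ge\sigma f'(0)$.

**Proof.** On entry to Step 3, the point $a$ satisfies (3), we have $q(a,b)<\rho$, and either $a=0$ or $b\le Ma$. Step 3e preserves these properties. Now $q(a,b)$ is a convex combination of $q(a,c)$ and $q(c,b)$. At Step 3d we therefore have $q(c,b)<\rho<\sigma<q(a,c)$, so (6) fails. This proves (i). Since $c\ge\tau_1b$, Step 3d also preserves the three properties.

It follows that every accepted steplength satisfies (3). At Steps 1, 2, and 3b, either (4) is tested directly or $q(a,\alpha_k)\le\sigma$ for some $a<\alpha_k$. The latter implies (4) by convexity, and (4) implies (iii). At Step 3e, we have $f'(Ma)\ge f'(b)>\rho f'(0)>\sigma f'(0)$. □

Part (iii) is the convex case of Lemma 3.1 of Ref. 7.

## 3. Nonconvergence Theorem and Asymptotic Properties

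In this section, we fix $\phi>0$ and one line search, which is either Algorithm A2 with a fixed ratio $\tau$ or Algorithm A3. For Algorithm A3, we put $\sigma=1$ and $\tau_3=3$ in the inequalities below.

We first define a rational map $\Phi$ with an attracting fixed point. We then construct $f$, and show that two iterations of Algorithm A1, after rescaling, are asymptotically described by $\Phi$.

Given $P>1$, define $G_*>0$, $\omega$, $\lambda$, and $p$ by

$$\phi G_*^2=(P-1)(2G_*+P),\qquad \omega=\frac1{2G_*+P+1},\qquad \lambda=\frac{\omega P}{P-1},\qquad p=-\frac{1-\omega}{1-\lambda}.\tag{8}$$

Only large $P$ will be used, so that $0<\omega<\lambda<1$. These definitions give

$$\lambda(P-1+\phi G_*^2)=P,\qquad p+1=-\frac{\lambda}{P(1-\lambda)}.\tag{9}$$

Define $L_*$ by the linear equation

$$P-1+\lambda+\frac{2\lambda\phi G_*}{P}\bigl[L_*-(G_*+1)(2G_*+1)\bigr]=P(\lambda+1/\lambda).\tag{10}$$

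The bracket is positive, so $L_*>(G_*+1)^2$. Put

$$y_*=\frac{G_*+1}{L_*},\qquad \mu=\frac1{L_*}-y_*^2>0,\qquad \beta=p+1-y_*,\qquad d_*=\frac{\omega L_*}{1-\omega},$$

$$R=\frac{2\lambda\phi G_*(G_*+1)}P=2(1-\omega)(1+1/G_*).$$

As $P\to\infty$, we have $G_*\to\infty$ and $R\to2$, while $\lambda$, $y_*$, $\beta$, and $d_*/L_*$ tend to zero.

Choose $\theta_1,\theta_2$ with $\rho<\theta_1<\theta_2<\min\{\sigma,\rho/\tau\}$. Since $\lambda$ is continuous in $P$, we can fix a large $P$ such that $\lambda=\tau^N$ for a positive integer $N$ and

$$\rho<\theta_1-\lambda,\qquad \theta_2+\lambda<\sigma,\qquad \tau\theta_2+\lambda<\rho,\tag{11a}$$

$$2\lambda<\rho,\qquad 3\lambda\tau_3<\sigma-\rho,\tag{11b}$$

$$-\lambda<p+1<0,\qquad y_*+2|\beta|\le1,\qquad 1<R<3,\qquad 2d_*<L_*.\tag{11c}$$

Next we choose a steplength $A$ for which

$$\Gamma:=Ad_*(R-1)-L_*\bigl[1+(2G_*+1)R/P\bigr]\ne0.$$

For Algorithm A3, we take $A=1$. Then $\Gamma<0$ by (11c). For Algorithm A2, we take for $A$ a positive integer power of $J$, so large that $\Gamma>0$ and

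$$L_*<\lambda\tau(J-1)Ad_*.\tag{12}$$

In both cases, we put $\Lambda=Ad_*+L_*$.

Let $\epsilon$ be a real parameter. For $X=(m,E,D,d)$ near $X_*=(0,1,1/P,d_*)$, set

$$y=p+E-\beta,\qquad L=\frac{E}{\mu+\epsilon m+y^2},\qquad G=yL-1,\qquad W=\frac1D+\frac{\phi G^2-1}{E},\tag{13}$$

and define $\Phi(X)=(m_+,E_+,D_+,d_+)$ by

$$\begin{aligned}
d_+&=\frac{(E-1+\omega)L}{1-\omega},& D_+&=\frac{d}{\lambda Wd_+},\\
E_+&=\frac{E-1+\omega}{\lambda}+D_+,\qquad& m_+&=m+\frac{A(d+d_+)}2+L-\Lambda.
\end{aligned}\tag{14}$$

**Lemma 3.1.** There exist $\epsilon$ with $4\Lambda|\epsilon|<\mu$, and a norm on $R^4$, such that $\Phi$ maps every sufficiently small closed ball centered at $X_*$ into its interior.

**Proof.** At $X_*$, we have $y=y_*$, $L=L_*$, $G=G_*$, and, by (9), $W=P/\lambda$. Hence $\Phi(X_*)=X_*$ for every $\epsilon$. It suffices to make the spectral radius of $\Phi'(X_*)$ less than one.

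Denote differentials at $X_*$ by dots, and put

$$\xi_0=\dot m,\qquad \xi_1=\dot E,\qquad \xi_2=P\dot D,\qquad \xi_3=\dot d/d_*,\qquad \kappa=\epsilon L_*.$$

From (13) and (9),

$$\begin{aligned}
\dot L/L_*&=-(2G_*+1)\xi_1-\kappa\xi_0,\\
\dot G&=L_*\xi_1+(G_*+1)\dot L/L_*,\\
\lambda\dot W/P&=-\lambda\xi_2-(1-\lambda)\xi_1+(2\lambda\phi G_*/P)\dot G.
\end{aligned}$$

By (14), $\xi_3^+=\xi_1/\omega+\dot L/L_*$ and $\xi_2^+=\xi_3-\xi_3^+-\lambda\dot W/P$. Using (8) and (10), we obtain

$$\begin{aligned}
\xi_3^+&=P\xi_1-\kappa\xi_0,\\
\xi_2^+&=-P(\lambda+1/\lambda)\xi_1+\lambda\xi_2+\xi_3+(1+R)\kappa\xi_0,\\
\xi_1^+&=\xi_1/\lambda+\xi_2^+/P,\\
\xi_0^+&=\xi_0+Ad_*(\xi_3+\xi_3^+)/2-L_*\bigl[(2G_*+1)\xi_1+\kappa\xi_0\bigr].
\end{aligned}\tag{15}$$

In the order $(\xi_0,\xi_1,\xi_2,\xi_3)$, the matrix of (15) has the block form

$$\begin{pmatrix}1+\kappa a_0&\mathbf a^T\\ \kappa\mathbf b&\mathcal N\end{pmatrix},\qquad
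\mathcal N=\begin{pmatrix}-\lambda&\lambda/P&1/P\\-P(\lambda+1/\lambda)&\lambda&1\\P&0&0\end{pmatrix},$$

where $a_0,\mathbf a,\mathbf b$ do not depend on $\kappa$. The matrix $\mathcal N$ has trace zero and two proportional columns, and its principal minors of order two are $1,-1,0$. It is therefore nilpotent.

For small $\kappa$, three eigenvalues of $\Phi'(X_*)$ are thus close to zero, and the fourth is

$$1+\kappa\bigl[a_0+\mathbf a^T(I-\mathcal N)^{-1}\mathbf b\bigr]+O(\kappa^2).$$

The vector $(I-\mathcal N)^{-1}\mathbf b$ is the stationary solution of the first three equations of (15) when $\kappa\xi_0$ is replaced by $1$. Substitution shows that this solution is

$$(\xi_1,\xi_2,\xi_3)=\bigl(R/P,\ (1-1/\lambda)R,\ R-1\bigr).$$

By the last equation of (15), the fourth eigenvalue is $1+\kappa\Gamma+O(\kappa^2)$. Any sufficiently small $\epsilon$ with $\epsilon\Gamma<0$ has the required properties. □

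We fix this $\epsilon$ and turn to the objective function. For $j\ge1$, let

$$l_j=j^{-2},\qquad \chi_j=\lambda^j/l_j,\qquad u_j=-\Lambda\sum_{i\ge j}l_i.$$

Then $u_j$ increases to zero, and $\chi_j$ decreases to zero because $\lambda<1/4$. Take a nondecreasing $C^\infty$ function $\psi$ with

$$\psi(U)=0\ \text{ for } U\le Ad_*/2+\theta_1L_*,\qquad \psi(U)=1\ \text{ for } U\ge Ad_*/2+\theta_2L_*,$$

and put $\psi_j(u)=\psi((u-u_j)/l_j)$. The interval of values of $u$ for which $(u-u_j)/l_j$ lies between these two thresholds is called the $j$th *bend*. It is contained in $(u_j,u_{j+1})$. For $j\ge2$, the *strip* $S_j$ consists of the points $(u,z)\in R^2$ with $u$ between bends $j-1$ and $j$.

Define $\Theta$ and $r$ by $\Theta(0)=r(0)=r'(0)=0$ and

$$\Theta'=-\sum_{j\ge1}(\chi_j-\chi_{j+1})(1-\psi_j),$$

$$r''=1-\psi_1+\sum_{j\ge2}\chi_j^2\Bigl(\mu+\epsilon\frac{u-u_j}{l_j}\Bigr)(\psi_{j-1}-\psi_j)+r_0,$$

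where $r_0(u)=e^{-1/u}$ for $u>0$ and $r_0(u)=0$ otherwise. Take $F\in C^\infty(R)$ with $0<F''\le1$, $|F'|\le2$, and $F(w)=w^2/2$ for $|w|\le3/2$. Our function is

$$f(u,z)=F(w)+(1-y_*)\Theta(u)+r(u),\qquad w=w(u,z)=z-\beta\Theta(u).\tag{16}$$

**Lemma 3.2.** The function (16) is $C^\infty$ and strictly convex, its minimizer is the origin, and its level sets are bounded. Its Hessian is bounded on $R^2$ and is positive definite for $u\ne0$. On $S_j$,

$$\Theta'=-\chi_j,\qquad r''=\chi_j^2\bigl(\mu+\epsilon(u-u_j)/l_j\bigr).\tag{17}$$

**Proof.** On the support of $\psi_{j-1}-\psi_j$, we have $|u-u_j|/l_j\le4\Lambda$. Hence, in both series, the $i$th derivative of the $j$th term is $O(j^{2i+4}\lambda^j)$, uniformly in $u$. This proves smoothness, and also the boundedness of $\Theta'$, $\Theta''$, and $r''$. Formula (17) follows from the definitions.

Clearly, $\Theta\ge0$ and $\Theta''\ge0$. The functions $1-\psi_1$ and $\psi_{j-1}-\psi_j$ form a partition of unity on $u<0$. Since $4\Lambda|\epsilon|<\mu$, we get $r''>0$ for $u\ne0$. With $e_1=(1,0)^T$,

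$$\nabla^2f=\bigl[r''+(1-y_*-\beta F')\Theta''\bigr]e_1e_1^T+F''\,\nabla w\nabla w^T,\qquad \nabla w=(-\beta\Theta',1)^T.\tag{18}$$

This matrix is bounded. By (11c), it is positive semidefinite, and it is positive definite for $u\ne0$. On the line $u=0$, we have $f=F(z)$. Thus $f$ is strictly convex along every line. Finally, $f\ge0=f(0,0)$, and a convex function on $R^2$ with a unique minimizer has bounded level sets. □

We observe the iteration in a sequence of coordinate systems. *Scale $j$* uses the variables $U=(u-u_j)/l_j$ and $Z=z/\lambda^j$, and the function

$$f_j(U,Z)=\lambda^{-j}f(u_j+l_jU,\lambda^jZ),\qquad \nabla f_j=(f_u/\chi_j,\ f_z)^T.$$

At this scale, $B_k$ becomes $\lambda^{-j}T_jB_kT_j$, where $T_j=\operatorname{diag}(l_j,\lambda^j)$. We say that $(x_k,B_k)$ has *state* $X=(m,E,D,d)$ at scale $j$ if its rescaled abscissa and matrix are

$$U=m-\frac{Ad}2,\qquad B=\frac1{Dd}\binom{p+E-D}{1}\binom{p+E-D}{1}^T+\frac{E-D}{d}\,e_1e_1^T.\tag{19}$$

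This is a homeomorphism from $\{E>D>0,\ d>0\}$ onto the open set of pairs $(U,B)$ with $B$ positive definite and $B_{12}>pB_{22}$. Indeed, $B_{12}/B_{22}$ determines $E-D$, the Schur complement of $B_{22}$ then determines $d$, and $B_{22}$ determines $D$.

**Lemma 3.3.** Let $K$ be a sufficiently small ball from Lemma 3.1. There exist $j_0$, $C_0$, and $0<\eta<\min\{\phi,1/4\}$ with the following property. Suppose that $j\ge j_0$, that $(x_k,B_k)$ has a state in $K$ at scale $j$, and that

$$|w(x_k)-1|\le\eta,\qquad |\phi_k-\phi|\le\eta,\qquad |\phi_{k+1}-\phi|\le\eta.$$

Then $\alpha_k=A$, $\alpha_{k+1}=\lambda^j$, and $(x_{k+2},B_{k+2})$ has a state in $K$ at scale $j+1$. Moreover,

$$\|x_{k+i}-x_k\|\le C_0l_j,\qquad |w(x_{k+i})-w(x_k)|\le C_0\lambda^j,\qquad i=1,2.\tag{20}$$

**Proof.** Let $X$ be the state. We work at scale $j$, drop the index $k$, and mark the quantities of iteration $k+1$ by a bar. The symbol $o(1)$ denotes a quantity that tends to zero as $j\to\infty$ and $\eta\to0$, uniformly for $X\in K$.

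(I) *Gradients.* Consider points within any fixed rescaled distance of the current iterate. For large $j$, they satisfy $u_{j-i}\le u\le u_{j+i}$ with $i$ fixed. Hence $\Theta'=O(\chi_j)$ and $r'=O(\chi_j^2)$ there, and $w$ differs from $w(x_k)$ by $O(\lambda^j)$. In particular, $F'=w$ and $F''=1$. Since $1-y_*-\beta=-p$, we get

$$\nabla f_j=(p\vartheta,1)^T+o(1),\qquad \vartheta=|\Theta'|/\chi_j.\tag{21}$$

The function $\vartheta$ is nonnegative and nonincreasing. It equals $1$ on $S_j$ and $\lambda+o(1)$ on $S_{j+1}$. In terms of $U$, these two strips contain the respective intervals

$$\bigl(-Ad_*/2-(1-\theta_2)L_*,\ Ad_*/2+\theta_1L_*\bigr),\qquad \bigl(Ad_*/2+\theta_2L_*,\ \Lambda\bigr).\tag{22}$$

For small $K$, the current iterate lies in $S_j$, so $g=(p,1)^T+o(1)$. Put

$$h=(1,-p-E)^T,\qquad \nu=(p+E,1)^T.$$

By (19), $B(dh)=-(p,1)^T$. Therefore,

$$s=dh+o(1),\qquad |g^Ts|=dE+o(1).$$

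Both searches will start in $S_j$, in a direction proportional to $h+o(1)$. Along such a ray, within a bounded rescaled distance, (21) gives

$$f'(\alpha)/f'(0)=1+p(1-\vartheta)+O(\|X-X_*\|)+o(1).\tag{23}$$

Apart from the error terms, this ratio equals $1$ before bend $j$ and lies in $(-\lambda,1]$ on that bend. Beyond the bend, it lies in $[1+p,\omega]\subset(-\lambda,\lambda)$.

We shall decide the two searches from a fixed finite number of strict inequalities for values and means of (23). It is enough to check these at $X=X_*$ without the error terms. They then hold for small $K$, small $\eta$, and large $j$.

(II) *First search.* For $0\le\alpha\le A$, the abscissa runs from $-Ad_*/2$ to $Ad_*/2$ and stays inside $S_j$. The ratio (23) is $1$ there. Thus Algorithm A3 accepts $A=1$.

Algorithm A2 does not accept $1$, and it expands its interval until $[a,b]=[A,JA]$. Let $c$ be given by (7). The interval $[a,c]$ has $U$-length $\tau(J-1)Ad_*$, and all of it except a part of $U$-length $\theta_2L_*$ lies beyond the bend. By (12),

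$$-\lambda<q(a,c)<2\lambda,\qquad |q(c,b)|<\lambda.$$

By (11b), we have $q(a,b)<\rho$ and $q(a,c)<\rho$, and (6) holds. The search therefore enters Step 3 and accepts $A$ at Step 3e.

(III) *First update.* We now have $\delta=Adh+o(1)$, and the midpoint of this step has abscissa $\tilde m=m+o(1)$. By (17)–(18), the Hessian of $f_j$ is affine along the step. Hence, exactly,

$$\gamma=\lambda^jQ\delta,\qquad Q=(\mu+\epsilon\tilde m)e_1e_1^T+\binom\beta1\binom\beta1^T.$$

Note that $h^TQh=E/L+o(1)$, and that the second component of $Qh$ is $-y$. The factor $\lambda^j$ cancels in the definition of $\hat g$, so

$$\hat g=(p,1)^T+LQh+o(1).$$

The second component of $\hat g$ is thus $-G+o(1)$. By (5),

$$\bar B=C+\lambda^j\frac{Q\delta\delta^TQ}{\delta^TQ\delta},\qquad C=B+\frac{\phi_k\hat g\hat g^T-gg^T}{|g^Ts|}.$$

The symmetric matrix $C$ satisfies $C\delta=0$ exactly, and $C_{22}=W/d+o(1)$ by (13) and (19). Since $\nu^Th=0$, it follows that

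$$C=(W/d)\nu\nu^T+o(1).\tag{24}$$

(IV) *Second search.* The new iterate is still in $S_j$, so $\bar g=(p,1)^T+o(1)$. Write $\bar s=t\delta+\zeta$, where $\zeta^TQ\delta=0$. Multiplying $\bar B\bar s=-\bar g$ by $\delta^T$ and by $\zeta^T$ gives

$$\lambda^jt\,\delta^TQ\delta=-\bar g^T\delta,\qquad \zeta^TC\zeta=-\bar g^T\zeta.$$

The line orthogonal to $Q\delta$ makes an angle with $h$ that is bounded away from zero. By (24), $C$ is uniformly positive definite on that line, so $\zeta=O(1)$. Consequently,

$$\lambda^j\bar s=Lh+o(1).\tag{25}$$

At $X_*$, the steplength $\lambda^j$ thus advances $U$ by $L_*$, and the bend occupies the part of this step between the fractions $\theta_1$ and $\theta_2$. From (23),

$$\theta_1-\lambda<q(0,\lambda^j)<\theta_2+\lambda,\qquad q(0,\lambda^j/\tau)<\tau\theta_2+\lambda.$$

By (11a), $\rho<q(0,\lambda^j)<\sigma$ and $q(0,\lambda^j/\tau)<\rho$. Since $f$ is convex, $q(0,\alpha)$ is nonincreasing in $\alpha$. As $\lambda^j=\tau^{Nj}$, all of $1,\tau,\ldots,\tau^{Nj-1}$ violate (3). Thus Algorithm A3 accepts $\lambda^j$. Algorithm A2 tries the same points, keeps $a=0$ throughout, and accepts $\lambda^j$ at Step 3b.

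(V) *Second update.* By (25), $\bar\delta=Lh+o(1)$. The step ends at the abscissa $m+Ad/2+L+o(1)$, which is in $S_{j+1}$ by (22). By (21) and (8),

$$\bar\gamma=p(\lambda-1)e_1+o(1)=(1-\omega)e_1+o(1).$$

In particular, $\bar\gamma^T\bar\delta$ is bounded away from zero, so the numerator of the last term of (5) is bounded. Its denominator is $\lambda^{-j}(LE+o(1))$. Hence $B_{k+2}$, at scale $j$, equals

$$\frac Wd\,\nu\nu^T+\frac{1-\omega}{L}\,e_1e_1^T+o(1).$$

We pass to scale $j+1$, using $u_{j+1}=u_j+\Lambda l_j$ and $l_{j+1}/l_j\to1$. Up to $o(1)$, the abscissa and the matrix become

$$m+\frac{Ad}2+L-\Lambda,\qquad \frac{\lambda W}{d}\binom{(p+E)/\lambda}{1}\binom{(p+E)/\lambda}{1}^T+\frac{1-\omega}{\lambda L}\,e_1e_1^T.$$

This is exactly the pair (19) belonging to $\Phi(X)$, because (14) and (8) give

$$\frac1{D_+d_+}=\frac{\lambda W}d,\qquad p+E_+-D_+=\frac{p+E}\lambda,\qquad \frac{E_+-D_+}{d_+}=\frac{1-\omega}{\lambda L}.$$

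The new state is therefore $\Phi(X)+o(1)$. Since $\Phi(K)$ is a compact subset of the interior of $K$, this state lies in $K$ for large $j_0$ and small $\eta$. Both steps are bounded at scale $j$, so (20) follows from (I). □

We can now prove the main result.

**Theorem 3.1.** Let $\phi>0$. Let the line search be Algorithm A3, or Algorithm A2 with a fixed ratio, with any admissible parameters. Then there exist

(i) a strictly convex $f\in C^\infty(R^2)$ with bounded level sets, whose Hessian is bounded and is positive definite outside one line,

(ii) an open set $\mathcal O$ of pairs $(x_1,B_1)$, with $B_1$ symmetric positive definite, which contains a pair with $B_1=I$, and

(iii) a number $\eta\in(0,\phi)$,

such that the following holds. For every $(x_1,B_1)\in\mathcal O$ and every sequence with $|\phi_k-\phi|\le\eta$, the iterates of Algorithm A1 converge to a point at which $\nabla f\ne0$.

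**Proof.** Take $f$ from (16), and take $K,j_0,C_0,\eta$ from Lemma 3.3. Increase $j_0$ so that $C_0\sum_{j\ge j_0}\lambda^j<\eta/2$. Let $\mathcal O$ consist of the pairs that have a state in the interior of $K$ at scale $j_0$ and satisfy $|w(x_1)-1|<\eta/2$. This set is open. It is nonempty because the state does not restrict $z$.

By induction, Lemma 3.3 applies to $(x_{2i+1},B_{2i+1})$ at scale $j_0+i$ for all $i\ge0$, since the total change of $w$ stays below $\eta/2$. By (20) and $\sum l_j<\infty$, the iterates converge. Their first coordinates tend to $\lim u_j=0$. The limit is therefore $(0,w_\infty)$ with $|w_\infty-1|\le\eta$, and the gradient there is $(0,w_\infty)^T\ne0$.

A linear change of variables turns one of the initial matrices into $I$ and preserves the properties in (i). □

**Corollary 3.1.** For each $n>2$, Theorem 3.1 holds in $R^n$ with (i) replaced by the statement that $f$ is convex, $C^\infty$, and has bounded level sets.

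**Proof.** Let $f$ and $(\hat x,I)\in\mathcal O$ be as in the theorem. Consider $f(x)+f_0(x')$, where $x'\in R^{n-2}$ and $f_0\ge0$ is a convex $C^\infty$ function with bounded level sets that vanishes on the unit ball. Take initial data close to $((\hat x,0),I)$, and partition the initial matrix into blocks $B^{ij}$.

In the variables $x$ and $x''=x'+(B^{22})^{-1}B^{21}x$, this matrix is block diagonal, and its first block is close to $I$. While $\|x'\|<1$, the gradient has no $x''$-component. Thus $x''$ stays constant, and only the first block is updated.

In the planar runs, all iterates and trial points lie in a fixed bounded set, except possibly the rejected points in part (IV) of Lemma 3.3. Over this set, $\|x'\|<1$ if the initial $x'$ and $B^{21}$ are small. The remaining trial points still violate (3), because $f_0\ge0$. Hence the $x$-components follow a planar run from $\mathcal O$, and $x'$ converges with them. □

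In Theorem 3.1, $\gamma_k^T\delta_k>0$ for all $k$. The safeguard proposed in Section 4 of Ref. 7 for nonpositive curvature is therefore never invoked. Also, replacing $f$ by $t^2f(\hat x+x/t)$ with $t$ large makes the method fail, with $B_1=I$, from every point of a prescribed bounded set.

The theorem has two restrictions. It makes no statement about $\phi=0$. It also uses the fixed ratio (7), so it does not cover the interpolating choice of $c$ used in the experiments of Ref. 7.

## 4. Convergence Theorems

In this section, $n$ is arbitrary, $f$ is as in (1), and $0\le\phi_k\le\bar\phi<1$. The points $c$ in Step 3a may be chosen in any admissible way. We write $\Omega=\{x:f(x)\le f(x_1)\}$ and consider runs that do not stop at a minimizer.

The first lemma is the theorem of Byrd, Nocedal, and Yuan (Ref. 2) in the form that we need. We include a short version of their trace and determinant argument.

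**Lemma 4.1.** If all steps satisfy (3)–(4) for a fixed $\sigma<1$, then Algorithm A1 is well defined and $f(x_k)\to\min f$.

**Proof.** Put $\Delta_k=|g_k^T\delta_k|$ and $t_k=1/|g_k^Ts_k|$. By (3), $\Delta_k\to0$. By (4), $\gamma_k^T\delta_k\ge(1-\sigma)\Delta_k>0$. If $C_1$ bounds the Hessian on $\Omega$, then $\|\gamma_k\|^2\le C_1\gamma_k^T\delta_k$, and so

$$\|\hat g_k-g_k\|^2\le C_1\Delta_k/(1-\sigma)\to0.$$

Suppose that the conclusion fails. Since $f$ is convex and $\Omega$ is bounded, $\|g_k\|$ is then bounded away from zero. By (5), there is $c_1>0$ such that, for large $k$,

$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C_1-c_1t_k.$$

Hence $\operatorname{tr}B_k=O(k)$ and $\sum_{i\le k}t_i=O(k)$. Comparison with the BFGS update gives

$$\frac{\det B_{k+1}}{\det B_k}\ge\frac{\gamma_k^T\delta_k}{\delta_k^TB_k\delta_k}\ge\frac{1-\sigma}{\Delta_kt_k}.$$

The geometric means of the $t_i$ are bounded, and those of the $\Delta_i$ tend to zero. Thus $(\det B_k)^{1/k}\to\infty$, which contradicts the bound on the trace. □

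We say that $f$ has *finite type* on $\Omega$ if $f\in C^\infty$ and, for each $x\in\Omega$ and each unit vector $e$, the function $\varphi(t)=f(x+te)$ has a nonzero derivative of some order at least two at $t=0$. A real analytic $f$ has finite type. Otherwise it would be affine on a line through a point of $\Omega$, and $\Omega$ would contain a half-line.

The next lemma extends Lemma 3.2 of Ref. 7 to these functions, whose Hessians may be singular. It rests on a doubling property that is familiar from harmonic analysis; see Bruna, Nagel, and Wainger (Ref. 14).

**Lemma 4.2.** If $f$ has finite type on $\Omega$, there is $\sigma_1<1$ such that every steplength produced by Algorithm A2 from a point of $\Omega$ satisfies $f'(\alpha_k)\ge\sigma_1f'(0)$.

**Proof.** We claim that, for some $c_0>0$,

$$\int_0^t\varphi''\ge c_0\int_0^{Mt}\varphi''\tag{26}$$

whenever $x\in\Omega$, $\|e\|=1$, and $0<t\le\operatorname{diam}\Omega$. Both integrals are positive, by convexity and finite type.

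If the claim is false, their ratio tends to zero along a sequence $(x_i,e_i,t_i)$, which we may assume converges to $(x,e,t)$. Continuity excludes $t>0$, so $t=0$. Choose $\ell\ge0$ with $\varphi^{(\ell+2)}(0)\ne0$ for the limiting pair $(x,e)$.

Let $N_i$ be the largest absolute coefficient of the Taylor polynomial of degree $\ell$ of $\xi\mapsto\varphi_i''(t_i\xi)$ at zero. For large $i$, $N_i/t_i^\ell$ is bounded away from zero, while the remainder on $[0,M]$ is $O(t_i^{\ell+1})$. A subsequence of $\varphi_i''(t_i\xi)/N_i$ therefore converges uniformly on $[0,M]$ to a nonzero polynomial that is nonnegative there. Its integral over $[0,1]$ is positive, a contradiction.

By (26) and Lemma 2.1(iii),

$$f'(\alpha_k)-f'(0)\ge c_0\bigl[f'(M\alpha_k)-f'(0)\bigr]\ge c_0(1-\sigma)|f'(0)|.$$

We take $\sigma_1=1-c_0(1-\sigma)$. □

**Theorem 4.1.** Let $f$ be convex with bounded level sets, and let it be real analytic or, more generally, of finite type on $\Omega$. If $0\le\phi_k\le\bar\phi<1$, then Algorithm A1 with Algorithm A2 is well defined and $f(x_k)\to\min f$.

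**Proof.** Combine Lemmas 2.1, 4.1, and 4.2. □

Theorem 4.1 is not asserted for Algorithm A3, whose unit steps need not satisfy Lemma 2.1(iii).

Finally, the failure in Theorem 3.1 can be removed by imposing the criterion of Gill *et al.* (Ref. 5) at the one exit that lacks it. This costs at most one function value each time that exit is attempted.

**Theorem 4.2.** Modify Step 3e of Algorithm A2 so that $a$ is accepted only if, in addition,

$$q(a',a)\le\sigma,\qquad a'=\max\{0,\,2a-b\}.\tag{27}$$

Let $f$ be convex and $C^2$, with bounded level sets, and let $0\le\phi_k\le\bar\phi<1$. Then every search terminates, Algorithm A1 is well defined, and $f(x_k)\to\min f$.

**Proof.** Step 2 is unchanged, so it terminates. The proof of Lemma 2.1 also remains valid. If Step 3 did not terminate, its intervals would shrink to a point $\bar\alpha$. From $q(a,b)<\rho$, we would get $f'(\bar\alpha)/f'(0)\le\rho$. Hence $\bar\alpha>0$, and eventually $a>0$.

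The numbers $q(a,c)$, $q(c,b)$, and $q(a',a)$ would all tend to $f'(\bar\alpha)/f'(0)<\sigma$. Eventually (6), (27), and $q(a,c)\le\sigma$ would hold together, and Step 3b or Step 3e would accept. Thus the search terminates.

By convexity, (27) implies (4) at $a$. All accepted steps therefore satisfy (3)–(4), and Lemma 4.1 applies. □
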